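# The Power of Several HyperCubes in Parallel Query Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

The HyperCube algorithm computes a conjunctive query in one round on $p$ servers by hashing each attribute separately. On skew-free data its load is within a polylogarithmic factor of the edge packing lower bound of Beame, Koutris and Suciu. We ask what becomes of this factor when every tuple may choose among $d$ hypercubes.

Let the query and $d$ be fixed, and let every share other than 1 be at least $p^{\varepsilon}$. For one relation with $r$ hashed attributes, we show that the worst-case factor is $\Theta((\ln p/\ln\ln p)^{\lfloor r/d\rfloor})$. It therefore takes $r+1$ choices, rather than the usual two, to remove it. For queries, we use a constant number of hypercubes to match the lower bound up to a constant factor on skew-free data, in the model where each relation has its own input server. For large inputs in which all relations contribute the same load, we find the exact order of the factor for every query and every $d$.

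For algorithms that send whole tuples and never miss an answer, we show that a polylogarithmic factor can be unavoidable in two cases: when tuples are routed independently of the data, and when a share is only polylogarithmic. Finally, for arbitrary shares, we give a deterministic input-server algorithm that is optimal on skew-free data up to a factor $O(\log^k n)$, for $k$ variables over a domain of size $n$.

## 1 Introduction

The cost of a join on a cluster is governed by the server that receives the most data. The standard way to keep this load small in a single round is the HyperCube (HC) algorithm of Afrati and Ullman [3]. Each variable $x_i$ is given a *share* $p_i$ and a hash function with range $[p_i]$. The servers form a grid, and a tuple goes to all grid points that agree with its hashed values.

Beame, Koutris and Suciu [6] proved a lower bound $L_{\text{lower}}$ on the load of every one-round algorithm, in terms of the fractional edge packings of the query. They also proved that HC has load $O(L_{\text{lower}}\ln^k p)$ on skew-free databases. The gap comes from their hashing lemma, which loses a logarithm for each attribute of a relation. Later algorithms that call HC carry a polylogarithmic factor as well [11, 12]. (Lemma 3.2 of the long version [7] omits the factor when the frequencies are below the skew threshold by a constant $\beta$. This requires $\beta$ to decrease with $p$, since $p/\beta$ values of frequency $\beta m/p$ behave as $p/\beta$ balls thrown into $p$ bins.)

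In ordinary hashing, such a logarithm is removed by giving every key two choices [5, 10, 14, 15], an idea that has also been applied to skewed streams [13]. When two parties must meet without coordinating, each can use a majority of the choices. This device comes from shared memory simulation [9, 16] and has been used for set intersection [4].

These analyses hash each key as a unit, whereas in HC all tuples that share a value move together. The closest work on structured keys concerns simple tabulation [1, 8]. There the hash values of the characters are combined by exclusive-or, and two choices work almost as well as under full randomness. HC concatenates the hash values instead. To our knowledge, multiple choices have not been studied in this setting.

**Our Contribution.** We determine how much a choice among $d$ hypercubes helps, first for one relation and then for a query. As a consequence, we close the gap in the skew-free theorem of [6] whenever the nontrivial shares are polynomial in $p$. We hash one attribute at a time, as in [6], and we borrow the use of quorums from [9, 16]. The main new ingredient is a two-choice lemma for polynomially many overlapping load constraints (Lemma 3.1).

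**Overview of the results.** Write $\Lambda=\ln p/\ln\ln p$. Consider $R=A_1\times A_2$, where $|A_1|=|A_2|=\sqrt p$ and both shares are $\sqrt p$. This relation is skew-free and could be stored with one tuple per cell. Random hashing puts $\Theta(\Lambda)$ values of $A_1$ in one row and $\Theta(\Lambda)$ values of $A_2$ in one column, so some cell receives $\Theta(\Lambda^2)$ tuples.

A second cube does not solve the problem. Take $\Theta(\Lambda)$ values $X_1\subseteq A_1$ that collide in the first cube, and $\Theta(\Lambda)$ values $X_2\subseteq A_2$ that collide in the second. The $\Theta(\Lambda^2)$ tuples of $X_1\times X_2$ have only $O(\Lambda)$ cells available in the two cubes together. Thus each attribute can spoil one cube.

Our first theorem says that nothing worse happens, on any relation. A *placement* assigns each tuple to its cell in one of the $d$ cubes. The *ideal load* $L(R)$, defined in Section 2, is an elementary lower bound that equals the average load when $R$ is skew-free. We allow bags, because they arise when attributes of share 1 are projected away.

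**Theorem 1.1.** *Fix $r,d\ge1$ and $\varepsilon>0$. Consider bags with $r$ attributes, and shares $p_1,\dots,p_r\ge p^\varepsilon$ whose product is at most $p$.*

1. *For every bag $R$, independent random hash functions admit, with high probability, a placement of load $O(\Lambda^{\lfloor r/d\rfloor}L(R))$.*
2. *For every distribution of the hash functions, there is a skew-free bag $R$ on which, with probability $1-o(1)$, every placement has load $\Omega(\Lambda^{\lfloor r/d\rfloor}L(R))$.*
3. *There is a skew-free bag $R$ on which every placement, under every choice of hash functions, has load $\Omega(\Lambda^{\lfloor (r-1)/d\rfloor}L(R))$.*

*In parts 2 and 3 the domain has size at least $p\ln^2p$, and $L(R)$ can be any positive integer.*

For $d=1$, part 1 is a routine sharpening of the lemma in [6]; the content is in $d\ge2$. Part 3 shows that choosing the hash functions after seeing all the data saves at most one factor $\Lambda$.

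In a join, the tuples of an answer must end up in the same cube, although their senders cannot communicate. Our proof handles this because it shows that each tuple needs to avoid only a bounded number of cubes, however many there are.

**Theorem 1.2.** *Fix a full conjunctive query and $\varepsilon>0$. Suppose that each optimal share for the given cardinalities is either 1 or at least $p^\varepsilon$, and that each relation is held by its own input server. There is a one-round algorithm that always finds all answers and, on every database that is skew-free for these shares, has load $O(L_{\text{lower}})$ with high probability.*

The condition on the shares holds, for instance, when all relations have the same size. The theorem extends to large inputs scattered at random over the $p$ servers. It also extends to arbitrarily placed inputs, if a table of heavy hitters is known.

For large inputs in which all relations contribute the same load, Theorem 4.3 gives the exact trade-off between load and number of cubes. For example, the triangle query loses a factor $\Theta(\Lambda)$ with one, two or three cubes, and only a constant with four.

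Theorem 1.2 has two provisos: the senders examine their data, and the shares are not too small. We show that neither can be dropped for algorithms that send whole tuples and never miss an answer. Lastly, we show that choices can replace randomness altogether, at a cost of $O(\log^k n)$.

Section 2 contains the definitions. Section 3 treats one relation and Section 4 treats queries. Section 5 discusses the two provisos, Section 6 gives the deterministic algorithm, and Section 7 concludes. Some proofs appear in the appendix.

## 2 Preliminaries

### 2.1 Queries and the Communication Model

We fix a full conjunctive query without self-joins,
$$q(x_1,\dots,x_k)=S_1(\bar x_1),\dots,S_\ell(\bar x_\ell).$$
The atom $S_j$ has a set $V_j\subseteq[k]$ of $a_j\ge1$ distinct variables. Its relation has $m_j$ tuples over the domain $[n]$.

We use the one-round model of [6]. Each relation is held by an *input server*, which knows the cardinalities and a shared random string, and sends messages to $p$ servers. The *load* is the most that any server receives. We count it in tuples, except when comparing with $L_{\text{lower}}$, which is in bits.

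Throughout, $p$ is sufficiently large. *With high probability* means with probability at least $1-p^{-\gamma}$, for any prescribed constant $\gamma$. Hidden constants may depend on $q,r,d,\varepsilon$ and $\gamma$.

### 2.2 Shares and Ideal Load

Shares are positive integers with $\prod_i p_i\le p$, and we write $p_U=\prod_{i\in U}p_i$. An attribute is *hashed* if its share exceeds 1. The shares are *polynomial* if every hashed attribute has share at least $p^\varepsilon$, where $0<\varepsilon\le1$.

Let $R$ be a bag with attribute set $V$. For $U\subseteq V$, let $\deg_R(U)$ be the largest number of tuples that agree on $U$. In particular $\deg_R(\emptyset)=|R|$. The *ideal load* of $R$ is
$$L(R)=\max_{U\subseteq V}\frac{\deg_R(U)}{p_{V\setminus U}}.$$
Tuples that agree on $U$ occupy at most $p_{V\setminus U}$ cells of a cube. Hence every placement in $d$ cubes has load at least $L(R)/d$. Note that $|R|\le pL(R)$, and that projecting away attributes of share 1, while keeping duplicates, does not change $L(R)$.

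As in [6], $R$ is *skew-free* if $\deg_R(U)\le|R|/p_U$ for all $U$. This is equivalent to $L(R)=|R|/p_V$.

Let $M_j=a_jm_j\log n$, and let
$$L_{\text{lower}}=\max_{\mathbf u}\Big(\frac1p\prod_jM_j^{u_j}\Big)^{1/\sum_j u_j},$$
where $\mathbf u$ ranges over the nonzero fractional edge packings of $q$. We assume $m_j\ge p$ when using this quantity. We need two known facts.

- The minimum of $\max_jM_j/p_{V_j}$ over real shares is $L_{\text{lower}}$ [6, Section 3.3]. Shares that attain it are called *optimal*.
- For a suitable domain size, every one-round algorithm has load $\Omega(L_{\text{lower}})$, even on databases in which each relation is a matching [7, Theorem 3.5]. Such databases are skew-free.

### 2.3 Algorithms with Several Cubes

A *$d$-cube algorithm* has virtual servers $(c,\mathbf y)$, where $c\in[d]$ and $\mathbf y\in\prod_i[p_i]$. The random string determines hash functions $h^c_i:[n]\to[p_i]$. We write $h^c(\mathbf v)=(h^c_i(v_i))_i$.

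The input server of $S_j$ sends each tuple $t$ to some of the servers $(c,\mathbf y)$ that satisfy $y_i=h^c_i(t_i)$ for all $i\in V_j$. Its decision may depend on all of $S_j$. The algorithm is *correct* on a database if, for every random string and every answer $\mathbf v$, one of the servers $(c,h^c(\mathbf v))$ receives all $\ell$ tuples of $\mathbf v$.

A physical server simulates $d$ virtual ones, which multiplies the load by at most $d$.

### 2.4 Chernoff's Inequality

Let $X$ be a sum of independent variables in $[0,1]$ with $\mathbf E[X]\le\mu$. Then $\Pr[X\ge s]\le(e\mu/s)^s$ for $s\ge\mu$. We mostly use two special cases, in which $C\ge e^2$ is a constant:
$$\Pr[X\ge C\Lambda]\le p^{-C+o(1)}\quad\text{if }\mu=1,\tag{1}$$
$$\Pr[X\ge C\mu]\le p^{-C}\quad\text{if }\mu\ge\ln p.\tag{2}$$

## 3 A Single Relation

### 3.1 Hashing One Attribute

Once an attribute has been hashed, the cubes no longer agree on which tuples belong together. To hash the next attribute, we must control a different family of groups of tuples in each cube. The following lemma does this for arbitrary families with bounded overlap.

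**Lemma 3.1.** *Fix $d,\Delta,\varepsilon,\gamma$. There is a constant $K$ for which the following holds. Let $p^\varepsilon\le B\le p$, and let $R$ be a finite set of items, each with a key in $[n]$. Consider at most $\Delta p$ groups $G\subseteq R$, each attached to a cube $c(G)\in[d]$ and given a capacity $\kappa_G>0$. Assume that:*

- *$|G|\le B\kappa_G$, and no key occurs more than $\kappa_G$ times in $G$;*
- *every item belongs to at most $\Delta$ groups.*

*Choose independent random functions $g^1,\dots,g^d:[n]\to[B]$. Let the* slot *$(G,b)$ hold the items of $G$ whose key $v$ satisfies $g^{c(G)}(v)=b$.*

*With probability at least $1-p^{-\gamma}$, each item can be charged to one cube so that every slot $(G,b)$ holds at most $K\Lambda\kappa_G$ items, of which at most $K\kappa_G$ are not charged to $c(G)$.*

*Proof.* Put $u=\lceil(\gamma+3)/\varepsilon\rceil$ and $K=2u+4\Delta$. The size of a slot, divided by $\kappa_G$, is a sum over keys of independent variables in $[0,1]$, with mean at most 1. There are at most $\Delta p^2$ slots. By (1), the bound $K\Lambda\kappa_G$ holds for all of them except with probability $o(p^{-\gamma})$.

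*The charging procedure.* Initially all slots are open. An item is *active* if it lies in open slots of two different cubes. As long as some open slot $(G,b)$ holds at most $K\kappa_G$ active items, we close one, chosen by a fixed rule.

Suppose that all slots get closed. Charge each item to the cube of the last closed slot that holds it, or to cube 1 if no slot holds it. If an item of $(G,b)$ is not charged to $c(G)$, then it lies in a slot of another cube that was closed later. It was therefore active when $(G,b)$ was closed, and there are at most $K\kappa_G$ such items.

It remains to show that the procedure is unlikely to get stuck. We do so by counting weighted paths.

*There are few paths.* A *candidate* of length $s$ is a sequence
$$(G_0,b_0),\ t_1,\ (G_1,b_1),\ \dots,\ t_s,\ (G_s,b_s)$$
in which $t_i\in G_{i-1}\cap G_i$, the keys $v_i$ of the items $t_i$ are distinct, and the cubes $c_i=c(G_i)$ satisfy $c_{i-1}\ne c_i$. Its *weight* is $\prod_{i<s}1/\kappa_{G_i}$. It is a *path* if each $t_i$ is held by both adjacent slots.

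There are at most $\Delta p^2$ choices for the first slot. A step from a group $G$ chooses one of at most $B\kappa_G$ items, one of at most $\Delta$ groups, and one of $B$ bins. So the candidates of length $s$ have total weight at most $\Delta p^2(\Delta B^2)^s$. A candidate is a path when $2s$ distinct hash values take prescribed values. Hence the total weight $W_s$ of the paths of length $s$ satisfies
$$\mathbf E[W_s]\le\Delta p^2\cdot\Delta^s.\tag{3}$$

Call a path *crowded* if more than $2u$ of its keys are mapped to $b_s$ by $g^{c_s}$. Let $J_s$ be the total weight of the crowded paths of length $s$, so that $J_0=0$.

For $s\ge1$, fix the groups and items of a candidate. At most one choice of bins makes it a path, and such a choice exists exactly when
$$g^{c_i}(v_i)=g^{c_i}(v_{i+1})\qquad\text{for all }0<i<s.$$
These equalities tie together disjoint pairs of hash values, and each pair belongs to two consecutive keys. None of them involves $b_s=g^{c_s}(v_s)$, because $c_{s-1}\ne c_s$.

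Condition on these equalities. Then $b_s$ and the values $g^{c_s}(v_i)$, for the indices $i<s$ of any one parity, are independent and uniform. In a crowded path, $u$ such values of the same parity equal $b_s$. This has probability at most $\binom su B^{-u}$, so
$$\mathbf E[J_s]\le\Delta p^2\cdot\Delta^s(s/B)^u.\tag{4}$$

Let $s^*=\lceil(\gamma+3)\log_2p\rceil$, and note that $B^u\ge p^{\gamma+3}$. By (3), (4) and Markov's inequality, except with probability $o(p^{-\gamma})$ we have
$$W_{s^*}<(2\Delta)^{s^*}\qquad\text{and}\qquad J_s\le\Delta^s/2\ \text{ for all }s<s^*.\tag{5}$$

*A stuck procedure has many paths.* Suppose that (5) holds and that the procedure stops with some slots open. Let $Z_s$ be the total weight of the paths of length $s$ that use only open slots. Then $Z_0\ge1$.

Take such a path that is not crowded, and let $(G,b)$ be its last slot. This slot holds more than $K\kappa_G$ active items. At most $2u\kappa_G$ of them have a key that already occurs on the path. Each of the others lies in an open slot of a different cube, and so extends the path, multiplying its weight by $1/\kappa_G$. Therefore
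$$Z_{s+1}\ge(K-2u)(Z_s-J_s)=4\Delta(Z_s-J_s).$$
By induction and (5), $Z_s\ge(2\Delta)^s$ for all $s\le s^*$. This contradicts $Z_{s^*}\le W_{s^*}<(2\Delta)^{s^*}$. ∎

### 3.2 Hashing All Attributes

We now apply the lemma once for each attribute.

**Proposition 3.2.** *Let $R$ be a bag with $r$ attributes, each of share at least $p^\varepsilon$, and let $L(R)\le L$. Hash $R$ into $d$ cubes by independent random functions. With high probability, each tuple can be given $r$ charges, each naming a cube, with the following property. For all $c$ and $f$, every cell of cube $c$ contains $O(\Lambda^fL)$ tuples that are charged exactly $f$ times to $c$.*

*The charges of a tuple are determined by its value, $R$, $L$ and the hash functions.*

*Proof.* Let $t^{c,i}$ be the tuple $t$ with its first $i$ attributes replaced by their hash values in cube $c$. A *class of stage $i$* is specified by a cube $c$, a number $f$, a set $U\subseteq[r]$ and values for $U$. It consists of the tuples $t$ such that $t^{c,i}$ has these values on $U$ and exactly $f$ of the first $i$ charges of $t$ name $c$.

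Let $K$ be given by Lemma 3.1 with $\Delta=d2^{r-1}$. We show by induction that every class of stage $i$ has size at most
$$(2K)^i\Lambda^fL\,p_{[r]\setminus U}.\tag{6}$$
For $i=0$ this follows from $L(R)\le L$. For $i=r$ and $U=[r]$ it is the claim.

For the step to stage $i$, condition on the hash functions of the earlier attributes. Use attribute $i$ as the key, with $B=p_i$. The groups are the classes of stage $i-1$ with $i\notin U$. Each is attached to its own cube and has capacity
$$\kappa=(2K)^{i-1}\Lambda^fL\,p_{[r]\setminus(U\cup\{i\})}.$$
By (6) for $U$, the group has at most $B\kappa$ tuples. By (6) for $U\cup\{i\}$, each key occurs in it at most $\kappa$ times. Every tuple lies in $\Delta$ groups.

Groups of size at most their capacity satisfy the conclusion of the lemma trivially, so we omit them. The others have size greater than $L$, so there are at most $\Delta|R|/L\le\Delta p$ of them. The lemma now supplies the $i$-th charge. Equal tuples lie in the same slots and receive the same charge.

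Consider a class of stage $i$. If $i\notin U$, it is contained in two classes of stage $i-1$, with $f$ and $f-1$ charges, and (6) follows.

If $i\in U$, it has two parts. The tuples whose new charge is not $c$ lie in one slot of a group with $f$ charges. Writing $\kappa$ for the capacity of that group, there are at most $K\kappa$ of them. The tuples whose new charge is $c$ lie in one slot of a group with $f-1$ charges, whose capacity is $\kappa/\Lambda$. There are at most $K\Lambda\cdot\kappa/\Lambda$ of those. The total is at most $2K\kappa$, which is (6). ∎

*Proof of Theorem 1.1(1).* Every tuple has a cube to which it is charged at most $\lfloor r/d\rfloor$ times. Place it there. ∎

### 3.3 The Lower Bound

Let $\tau=\lfloor\varepsilon\Lambda/5\rfloor$. We use the following form of the classical lower bound for balls in bins, which is proved in Appendix A.

**Lemma 3.3.** *Let $p^\varepsilon\le B\le p$ and $n\ge\tau^2B$, and let $g:[n]\to[B]$ be any function.*

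1. *If $n=\tau^2B$, a uniformly random $B$-subset of $[n]$ contains $\tau$ values with the same image under $g$, except with probability $2\exp(-Bp^{-\varepsilon/2})$.*
2. *There is a joint distribution of a uniformly random $B$-subset $A\subseteq[n]$ and a $\tau$-subset $X\subseteq[n]$ with two properties. Every value is equally likely to lie in $X$. With probability $1-o(1)$, we have $X\subseteq A$ and $g$ is constant on $X$.*

*Proof of Theorem 1.1(2).* Let $f=\lfloor r/d\rfloor$, and assign $f$ attributes to each cube, with no attribute assigned twice. Let $R$ consist of $L$ copies of $A_1\times\dots\times A_r$, where the $A_i$ are independent random $p_i$-subsets of $[n]$. This bag is skew-free and has ideal load $L$.

Fix the hash functions. By Lemma 3.3(2), with probability $1-o(1)$ each $A_i$ has a $\tau$-subset $X_i$ that collides in the cube to which attribute $i$ is assigned. For unassigned attributes, take any $\tau$-subset.

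The box $\prod_iX_i$ contains $\tau^rL$ tuples and meets at most $\tau^{r-f}$ cells of each cube. So every placement has load at least $\tau^fL/d$. Averaging over the hash functions gives one bag that works with probability $1-o(1)$. ∎

Part 3 uses the same box argument and is proved in Appendix A.

## 4 Conjunctive Queries

### 4.1 The Algorithm

Take $d=1+\sum_ja_j$ cubes with independent random hash functions. The input server of $S_j$ proceeds as follows.

1. Apply Proposition 3.2 to the projection of $S_j$ on its hashed attributes, with $L=L(S_j)$. If the charging procedure gets stuck, assign no charges.
2. Send each tuple, as HC would, in every cube to which it is not charged.

**Theorem 4.1.** *For polynomial shares, this algorithm is correct on every database. Its load is $O(\max_jL(S_j))$, with high probability and in expectation.*

*Proof.* A tuple of $S_j$ is withheld from at most $a_j$ cubes. So the tuples of an answer exclude at most $d-1$ cubes in total, and they meet in a remaining one.

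The high probability bound is the case $f=0$ of Proposition 3.2. The load never exceeds $\sum_jm_j\le\ell p\max_jL(S_j)$, so taking $\gamma\ge1$ gives the bound in expectation. ∎

*Proof of Theorem 1.2.* Round the optimal shares down to integers. They remain polynomial, with $\varepsilon/2$ in place of $\varepsilon$. If $S_j$ is skew-free for the optimal shares, then its ideal load for the rounded shares is at most $2^kL_{\text{lower}}/(a_j\log n)$. Now apply Theorem 4.1. ∎

### 4.2 The Exact Number of Cubes

On large inputs fewer cubes suffice, because infrequent values need no charges. Let $R$ have attribute set $V$, and let $L(R)\le L$. A value is *heavy* in an attribute if it occurs there more than $L/\ln p$ times. Each attribute has at most $p\ln p$ heavy values. Let $H(t)$ be the set of hashed attributes in which the tuple $t$ has a heavy value, and let $R_H=\{t\in R:H(t)=H\}$.

**Lemma 4.2.** *For polynomial shares, the conclusion of Proposition 3.2 holds with only $|H(t)|$ charges for each tuple $t$. The charges are determined by $t$, $L$, the hash functions and the bags $\pi_H(R_H)$.*

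*Proof.* There are constantly many sets $H$, so we may treat each separately. The bag $\pi_H(R_H)$ has ideal load at most $Lp_{V\setminus H}$, and we charge it by Proposition 3.2. For each cube and each $f$, the tuples with $f$ charges to that cube are then split into at most $p$ sets, each of size $O(\Lambda^fLp_{V\setminus H})$.

Now reveal the hash functions of the other hashed attributes, one at a time. Suppose that a current set has size at most $\mu p_i$, where $\mu\ge L$, and that attribute $i$ is next. Each value occurs at most $\mu/\ln p$ times in this attribute. By (2), with high probability all $p_i$ parts of the set have size $O(\mu)$. After the last attribute the sets have size $O(\Lambda^fL)$. ∎

Let $r_j$ be the smaller of $a_j-1$ and the number of hashed variables of $S_j$. Let $a=\max_ja_j$, and define
$$f^*=\min\Big\{f\ge0:\ \sum_j\Big\lfloor\frac{r_j}{f+1}\Big\rfloor<d\Big\}.$$

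**Theorem 4.3.** *Fix $q$ and $d$, and let the shares be polynomial. Let $L\ge(p\ln p)^a$ be an integer, and let $n\ge Lp$.*

1. *There is a correct $d$-cube algorithm whose load is $O(\Lambda^{f^*}L)$, with high probability and in expectation, on every database with $L(S_j)\le L$ for all $j$.*
2. *Every $d$-cube algorithm that is correct on all skew-free databases with cardinalities $m_j=Lp_{V_j}$ has expected load $\Omega(\Lambda^{f^*}L)$ on one of them.*

*In particular, on the databases of part 2, load $O(L)$ is achievable exactly when $d>\sum_jr_j$.*

**Example 4.4.** Let all cardinalities be equal and large. The table gives the order of the optimal load, divided by $L$.

| Query | Shares | Factor |
|---|---|---|
| $S_1(x,z),S_2(y,z)$ | $(1,1,p)$ | $\Lambda$ for $d\le2$; constant for $d\ge3$ |
| Triangle | all $p^{1/3}$ | $\Lambda$ for $d\le3$; constant for $d\ge4$ |
| All four triples on four variables | all $p^{1/4}$ | $\Lambda^2$ for $d\le4$; $\Lambda$ for $5\le d\le8$; constant for $d\ge9$ |

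*Proof of part 1.* Charge each relation by Lemma 4.2. Since $S_j$ is a set, at most $(p\ln p)^{a_j}\le L$ of its tuples are heavy in all $a_j$ attributes. Send these in every cube.

Every other tuple has at most $r_j$ charges. Withhold it from the cubes to which it is charged more than $f^*$ times. There are at most $\lfloor r_j/(f^*+1)\rfloor$ such cubes, so the tuples of an answer exclude fewer than $d$ cubes in total.

Lemma 4.2 gives the load. Failures of the charging procedure, and the expectation, are handled as in Theorem 4.1. ∎

### 4.3 The Lower Bound

We prove part 2 of Theorem 4.3. Call a relation for $S_j$ *admissible* if it is skew-free and has cardinality $Lp_{V_j}$. Choose a set $H_j$ of $r_j$ hashed variables of $S_j$, and let $F_j=V_j\setminus H_j$. The set $F_j$ is nonempty, and it either is a single variable or has only variables of share 1.

Draw the relations independently as
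$$S_j=\prod_{i\in H_j}A_{j,i}\times T_j,$$
where $A_{j,i}$ is a random $p_i$-subset of $[n]$ and $T_j$ is a random subset of $[n]^{F_j}$ of size $Lp_{F_j}$. In both cases for $F_j$, this relation is admissible. By symmetry, every tuple lies in some admissible relation.

Partition the cubes into sets $C_1,\dots,C_\ell$, some possibly empty, and assign to each cube of $C_j$ a set of $f^*$ variables of $H_j$. Within each $C_j$, these sets must be disjoint. If $f^*\ge1$ this is possible because $\sum_j\lfloor r_j/f^*\rfloor\ge d$, by the minimality of $f^*$. If $f^*=0$, any partition will do.

Fix the random string. Say that $\mathbf v\in[n]^k$ is *bound to $j$* if the following holds: for every admissible $S_j$ that contains the projection of $\mathbf v$, that tuple is sent to at least one server $(c,h^c(\mathbf v))$ with $c\in C_j$.

Every $\mathbf v$ is bound to some $j$. Otherwise, choose for each $j$ a relation that violates the condition. On the resulting database $\mathbf v$ is an answer, but each of its $d$ servers misses one of its tuples. We may therefore fix a $j$ to which at least a fraction $1/\ell$ of $[n]^k$ is bound.

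For each $i\in H_j$, draw $A_{j,i}$ together with a set $X_i$ as in Lemma 3.3(2). Here $g=h^c_i$ for the cube $c\in C_j$ to which $i$ is assigned, and $g$ is arbitrary if there is no such cube. Draw uniform values $\mathbf w$ for the variables outside $V_j$, and let
$$Y=\prod_{i\in H_j}X_i\times T_j\times\{\mathbf w\}.$$
The set $Y$ has $\tau^{r_j}Lp_{F_j}$ points, and every point of $[n]^k$ is equally likely to lie in it. Thus the expected fraction of $Y$ that is bound to $j$ is at least $1/\ell$.

With probability $1-o(1)$, all the sets $X_i$ are contained in their $A_{j,i}$ and collide as prescribed. In that case the points of $Y$ project to distinct tuples of $S_j$. Moreover, $Y$ has at most $\tau^{r_j-f^*}p_{F_j}$ images in each cube of $C_j$. Each bound point forces its tuple onto one of these servers. The expected load is therefore at least
$$\Big(\frac1\ell-o(1)\Big)\frac{\tau^{r_j}Lp_{F_j}}{d\,\tau^{r_j-f^*}p_{F_j}}=\Omega(\Lambda^{f^*}L).$$

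The distribution of the database does not depend on the random string. Averaging over the string gives one database with this expected load. ∎

### 4.4 Partitioned Input

The algorithm does not require a whole relation to be on one server.

**Proposition 4.5.** *Let the shares be polynomial, and let $L(S_j)\le L$ for all $j$. Suppose that the input is spread over the $p$ servers. One round with load $O(L)$ suffices, with high probability, in each of two cases.*

1. *Each tuple starts on an independent, uniformly random server, and $L\ge p\ln p$.*
2. *The tuples are placed arbitrarily, and all servers know $L$ and the bags $\pi_H(R_H)$ of Lemma 4.2 for each relation. These form a table with $O((p\ln p)^a)$ entries.*

*Proof.* Use $1+\sum_ja_j$ cubes, and withhold each tuple from the cubes to which it is charged. In case 2, every server can compute the charges of Lemma 4.2 for its own tuples.

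In case 1, fix $j$ and $U\subseteq V_j$, and put $\mu=Lp_{V_j\setminus U}$. Split $S_j$ according to the values on $U$. Merge any two parts of size at most $\mu/2$, for as long as this is possible. This leaves at most $2p+1$ parts, each of size at most $\mu$.

By (2), with high probability each server holds $O(\mu/p)$ tuples of each part. Thus every fragment has ideal load $O(L/p)$. Each server now applies Proposition 3.2 to its own fragments, using the common hash functions. A union bound and a sum over the $p$ senders give load $O(L)$. Correctness is unaffected, since a tuple of $S_j$ is still withheld from at most $a_j$ cubes. ∎

## 5 Map-Reduce Models and Small Shares

The lower bounds in this section assume no hypercube structure. They apply to *tuple-based* algorithms, in which the messages are input tuples and every answer must have all its tuples on one server. We require this for every random string and every skew-free database with the given cardinalities.

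Such an algorithm is *oblivious* if the destinations of a tuple do not depend on the other tuples. This is the restriction made in the Map-Reduce model of [2], and the original HC algorithm satisfies it.

**Proposition 5.1.** *Consider $S_1(x,z),S_2(y,z)$ with shares $(1,1,p)$, cardinalities $m_1=m_2=Lp$, and $n\ge\max(L,p\ln^2p)$. Every oblivious tuple-based algorithm has expected load $\Omega(\sqrt\Lambda\,L)$ on some skew-free database.*

*Proof.* Let $S_1=S_2=[L]\times A$, where $A$ is a random $p$-subset of $[n]$. Fix the random string. Let $\alpha_i(z)$ be the fraction of $x\in[L]$ for which $S_1(x,z)$ is sent to server $i$. Define $\beta_i(z)$ in the same way for $S_2$. Correctness implies $\sum_i\alpha_i(z)\beta_i(z)\ge1$ for every $z$.

Call $z$ *wide* if $\sum_i\alpha_i(z)>\sqrt\Lambda$. If at least half of all values are wide, the expected average load is at least $\sqrt\Lambda\,L/2$.

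Otherwise, each value $z$ that is not wide has a server $g(z)$ with $\beta_{g(z)}(z)\ge1/\sqrt\Lambda$. Extend $g$ arbitrarily to the wide values, and apply Lemma 3.3(2) with $B=p$ and $\varepsilon=1$. In expectation, at least half of $X$ is not wide. So the expected load is at least $(1/2-o(1))\tau L/\sqrt\Lambda$. Averaging over the random string completes the proof. ∎

When a share is small, even input servers that see their whole relation cannot reach the lower bound.

**Proposition 5.2.** *Let $\theta=\lfloor\Lambda^{1/5}\rfloor$ and $s=\theta^3$, and suppose that $P=p/s$ is an integer. Let $L\ge p$ and $n\ge Lp$. Consider*
$$S_1(x),\ S_2(y),\ S_3(x,y,w)$$
*with shares $(s,P,1)$ and cardinalities $Ls$, $LP$, $Lp$. Then $L_{\text{lower}}=\Theta(L\log n)$. However, every tuple-based algorithm has an expected load of $\Omega(\Lambda^{1/5}L)$ tuples on some skew-free database.*

The proof is in Appendix B.

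## 6 A Deterministic Algorithm

The cubes can also be fixed in advance, independently of the database, if we allow more of them. The tool is a weighted form of the expander-based quorum scheme of Upfal and Wigderson [16]. We prove it in Appendix B.

**Lemma 6.1.** *For every $0<\eta<1$ there is a constant $K$ with the following property. For each $n\ge2$ there is a number $D=O(\log n)$ such that, for every $B$, there are functions $g^1,\dots,g^D:[n]\to[B]$ as follows.*

*Given any weights in $[0,1]$ on $[n]$ with total at most $B$, each value can be excused from at most $\eta D$ of the functions so that every bin of every function receives weight at most $K$ from the values not excused from it.*

**Theorem 6.2.** *For arbitrary shares, there is a deterministic one-round algorithm with input servers whose load is $O(\max_jL(S_j)\cdot\log^kn)$ on every database. With optimal shares and skew-free data, this is $O(L_{\text{lower}}\log^kn)$ bits.*

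*Proof.* Apply Lemma 6.1 to each variable $x_i$, with $B=p_i$ and $\eta=1/(\ell2^k)$. Use one cube for each $(c_1,\dots,c_k)\in[D]^k$, in which $x_i$ is hashed by its $c_i$-th function.

For every prefix $(c_1,\dots,c_i)$, the input server of $S_j$ maintains a set of *surviving* tuples. The invariant is that this set, with the variables up to $x_i$ replaced by their hash values, has ideal load at most $K^iL(S_j)$. All tuples survive for the empty prefix.

Suppose that a prefix of length $i-1$ is to be extended. If $i\notin V_j$, all its survivors are kept. Otherwise, for each $U\subseteq V_j\setminus\{i\}$, group the partially hashed survivors by their values on $U$. Within a group, give each value of $x_i$ a weight equal to its frequency divided by
$$K^{i-1}L(S_j)\,p_{V_j\setminus(U\cup\{i\})}.$$
By the invariant, these weights satisfy the hypotheses of Lemma 6.1.

A tuple survives the extension by $c_i$ unless its value is excused from $c_i$ in one of its groups. The lemma gives the required degree bounds for the attribute sets that contain $i$. The other degrees do not increase, so the invariant is preserved.

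Finally, each tuple is sent in the cubes for which it survives. Every virtual server receives $O(\max_jL(S_j))$ tuples, and each physical server simulates $D^k$ virtual ones.

For correctness, suppose that all tuples of an answer survive for some prefix. Each lies in at most $2^{k-1}$ groups, so together they exclude at most $\ell2^{k-1}\eta D=D/2$ extensions. By induction, they all survive in some cube. ∎

## 7 Conclusions

With polynomial shares, each hashed attribute of a tuple costs one factor $\ln p/\ln\ln p$, and this cost can be confined to a single cube. That principle gives the exact power of $d$ choices for a relation and, on large inputs with balanced loads, for a query. With input servers, it also shows that the edge packing bound of [6] is tight up to a constant on skew-free data. We have not tried to optimize the constants, and the functions in Section 6 are not explicit.

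Several questions remain open. For data-dependent hash functions, our bounds differ by a factor $\Lambda$ when $d$ divides $r$. We do not know how well tuples can be placed if they arrive online. Nor do we know whether Proposition 5.2 extends to messages that are arbitrary bit strings.

## References

[1] A. Aamand, M. B. T. Knudsen and M. Thorup. Power of $d$ choices with simple tabulation. ICALP 2018.

[2] F. N. Afrati, A. Das Sarma, S. Salihoglu and J. D. Ullman. Upper and lower bounds on the cost of a Map-Reduce computation. PVLDB, 2013.

[3] F. N. Afrati and J. D. Ullman. Optimizing joins in a Map-Reduce environment. EDBT 2010.

[4] R. R. Amossen and R. Pagh. A new data layout for set intersection on GPUs. IPDPS 2011.

[5] Y. Azar, A. Z. Broder, A. R. Karlin and E. Upfal. Balanced allocations. SIAM J. Comput., 1999.

[6] P. Beame, P. Koutris and D. Suciu. Skew in parallel query processing. PODS 2014. arXiv:1401.1872.

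[7] P. Beame, P. Koutris and D. Suciu. Communication cost in parallel query processing. arXiv:1602.06236.

[8] S. Dahlgaard, M. B. T. Knudsen, E. Rotenberg and M. Thorup. The power of two choices with simple tabulation. SODA 2016.

[9] M. Dietzfelbinger and F. Meyer auf der Heide. Simple, efficient shared memory simulations. SPAA 1993.

[10] R. M. Karp, M. Luby and F. Meyer auf der Heide. Efficient PRAM simulation on a distributed memory machine. Algorithmica, 1996.

[11] B. Ketsman, D. Suciu and Y. Tao. A near-optimal parallel algorithm for joining binary relations. Logical Methods in Computer Science, 2022.

[12] P. Koutris, P. Beame and D. Suciu. Worst-case optimal algorithms for parallel query processing. ICDT 2016.

[13] M. A. U. Nasir, G. De Francisci Morales, D. García-Soriano, N. Kourtellis and M. Serafini. The power of both choices: Practical load balancing for distributed stream processing engines. ICDE 2015.

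[14] R. Pagh and F. F. Rodler. Cuckoo hashing. J. Algorithms, 2004.

[15] P. Sanders, S. Egner and J. Korst. Fast concurrent access to parallel disks. Algorithmica, 2003.

[16] E. Upfal and A. Wigderson. How to share memory in a distributed system. J. ACM, 1987.

## A Collisions

*Proof of Lemma 3.3.* Let $N\subseteq[n]$ have size $\tau^2B$. Cut the part of $N$ in each bin of $g$ into blocks of size $\tau$, which we call *pure*. Fewer than $\tau B$ values are left over, and we group them arbitrarily into further blocks. This gives $\tau B$ blocks. Fewer than $B$ of them are not pure, so at least $B$ are pure.

Let $A'$ contain each value of $N$ independently with probability $1/(2\tau^2)$. Since $2\tau^2\le\ln^2p$, a given block lies in $A'$ with probability at least $(\ln p)^{-2\tau}\ge p^{-\varepsilon/2}$. So $A'$ contains no pure block with probability at most $\exp(-Bp^{-\varepsilon/2})$.

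By Markov's inequality, $|A'|\le B$ with probability at least $1/2$. Conditioned on this event, $A'$ can be enlarged to a uniformly random $B$-subset $A$ of $N$. Hence $A$ contains no pure block with probability at most $2\exp(-Bp^{-\varepsilon/2})$. Taking $N=[n]$ proves part 1.

For part 2, choose $N$ uniformly at random, and then $A$ uniformly within $N$. Let $X$ be a random block among those contained in $A$, or among all blocks if there is none. Given $N$, the block $X$ is uniform among all blocks, by symmetry. Thus every value is equally likely to lie in $X$, and $X$ is pure except with probability $1/\tau$. By the previous paragraph, $X\subseteq A$ with probability $1-o(1)$. ∎

*Proof of Theorem 1.1(3).* The case $r=1$ follows from the bound $L(R)/d$, so let $r\ge2$. For $z\in[p_1]$ and $2\le i\le r$, choose independent random $p_i$-subsets $A_{z,i}\subseteq[\tau^2p_i]$. Let $R$ consist of $L$ copies of
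$$\bigcup_{z\in[p_1]}\{z\}\times A_{z,2}\times\dots\times A_{z,r}.$$
Whatever the sets are, $\deg_R(U)\le Lp_{[r]\setminus U}$ for all $U$. So $R$ is skew-free, with ideal load $L$.

Fix $i$ and a function $g:[\tau^2p_i]\to[p_i]$. Call $z$ *spread* by $g$ if no $\tau$ values of $A_{z,i}$ have the same image. By Lemma 3.3(1), the probability that $g$ spreads at least $p_1/r$ values $z$ is at most
$$4^{p_1}\exp\big(-p_1p_ip^{-\varepsilon/2}/r\big).$$
There are at most $\exp(\tau^2p_i\ln p)$ functions $g$, and $p_1p_ip^{-\varepsilon/2}\ge p^{\varepsilon/2}\max(p_1,p_i)$. By a union bound, we can fix the sets so that every function, on every attribute $i\ge2$, spreads fewer than $p_1/r$ values $z$.

Now take any hash functions. Let $f=\lfloor(r-1)/d\rfloor$, and assign $f$ of the attributes $2,\dots,r$ to each cube, with no attribute assigned twice. At most $r-1$ hash functions are singled out in this way, so some $z$ is spread by none of them.

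Choose $\tau$-subsets $X_i\subseteq A_{z,i}$ that collide in the assigned cubes. The box $\{z\}\times X_2\times\dots\times X_r$ has $\tau^{r-1}L$ tuples and meets at most $\tau^{r-1-f}$ cells of each cube. Every placement therefore has load at least $\tau^fL/d$. ∎

## B Remaining Proofs

*Proof of Proposition 5.2.* The given shares show that $L_{\text{lower}}=O(L\log n)$, and $L_{\text{lower}}\ge M_3/p$ gives the converse.

Let $S_1=[Ls]$ and $S_2=[LP]$. Choose a random $P$-subset of $S_2$. For each chosen $y$, choose an independent random $s$-subset $A_y\subseteq S_1$. Let $S_3$ contain the tuples $(x,y,w)$ with $y$ chosen, $x\in A_y$ and $w\in[L]$. This database is skew-free.

Fix the random string. This fixes the routing of $S_1$ and $S_2$. We may assume that no server receives more than $\theta L/8$ tuples from either of them, since otherwise the bound holds for this string.

Let $N(y)$ be the set of servers that receive $S_2(y)$, and let $N(x,y)$ be the set of those that also receive $S_1(x)$. For uniform $x\in S_1$ and $y\in S_2$,
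$$\mathbf E|N(y)|\le\frac{p\,\theta L/8}{LP}=\frac{\theta^4}8,\qquad\mathbf E|N(x,y)|\le\frac{p\,(\theta L/8)^2}{Ls\cdot LP}=\frac{\theta^2}{64}.$$
By Markov's inequality, at least half of the values $y$ satisfy both $|N(y)|\le\theta^4/2$ and $\mathbf E_x|N(x,y)|\le\theta^2/16$. Call these values *good*.

For a good $y$, at least half of the values $x$ have $|N(x,y)|\le\theta^2/8$. The set $N(y)$ has at most $(\theta^4)^{\theta^2/8}$ subsets of at most this size. So there is one such subset $T_y$ that equals $N(x,y)$ for a fraction $\rho\ge\frac12\theta^{-\theta^2/2}$ of all $x$.

Since $\theta^5\le\Lambda$, we have $\theta^{\theta^5/2}\le p^{1/10}$. In particular $\rho L\ge2$. The probability that $N(x,y)=T_y$ for all $x\in A_y$ is therefore at least
$$(\rho/2)^s\ge4^{-s}\theta^{-\theta^5/2}\ge p^{-1/5}.$$

The expected number of good values chosen is at least $P/2$, and the number never exceeds $P$. So with probability at least $1/3$, at least $P/4=p^{1-o(1)}$ good values are chosen. In that case the event above occurs for one of them with probability $1-o(1)$.

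The $sL$ tuples of $S_3$ with this value of $y$ all produce answers, so each of them must be sent to a server in $T_y$. Some server thus receives at least $sL/(\theta^2/8)=8\theta L$ tuples. Averaging over the random string completes the proof. ∎

*Proof of Lemma 6.1.* Choose an integer $K\ge2/\eta$ so large that
$$(ey)^{1/K}\big(e/(\eta y)\big)^{\eta}\le1/2\qquad\text{for all }y\ge K.$$
This is possible because the left side is at most $(e^{3/2}/(\eta\sqrt y))^\eta$. Let $D$ be the least multiple of $K$ with $2^D\ge4n$, and choose the functions independently at random.

A set $T\subseteq[D]\times[B]$ of bins *catches* a value $v$ if it contains more than $\eta D$ of the bins $(c,g^c(v))$. Fix $x\in[B]$, and put $y=KB/x$. There are at most $(ey)^{xD/K}$ sets $T$ of size $xD/K$. By Chernoff's inequality, each of them catches a given value with probability at most $(e/(\eta y))^{\eta D}$, independently for different values.

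Hence some set of this size catches $x$ values with probability at most $(n2^{-D})^x\le4^{-x}$. Summing over $x$, we can fix functions for which this happens for no $x\in[B]$.

It follows that any set $T$ catches total weight at most $K|T|/D$. This is trivial if $K|T|/D\ge B$. Otherwise, take $x=\lfloor K|T|/D\rfloor+1$ and enlarge $T$ to size $xD/K$. The enlarged set catches at most $x-1$ values, each of weight at most 1.

Now start with all bins open. Call a value *active* if it is caught by the set $T$ of open bins. Each value lies in at most $D$ bins, so the active weight, summed over the open bins, is at most $K|T|$. Some open bin therefore has active weight at most $K$. Close it, and repeat until no bin is open.

Excuse each value from the at most $\eta D$ of its bins that are still open when it stops being active. A value that is not excused from one of its bins was active when that bin was closed. So each bin receives weight at most $K$. ∎
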